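# A Short Proof of the Minimal Degree Bias of Random Features in the Small Features Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Pushkin, Berthier and Abbe (2024) proved that a random feature (RF) model with polynomial activation and small weights, fitted with minimum norm on an arbitrary subset of $\mathbb R^d$, asymptotically has the lowest degree that the data allow. We give a short, self-contained proof. The bias of the neurons serves as a homogenizing variable, so that a single Taylor term of the activation represents a minimum-degree interpolator exactly, at every weight scale. Comparing the trained model with this representation gives the theorem. The argument also gives an explicit bound at finite width, and it needs only one specified coefficient of the activation to be non-zero.

## 1. Introduction

When part of the input domain is absent from the training data, a model's predictions there are decided by its implicit bias. Generalization on the unseen (GOTU), introduced by Abbe et al. (2023) to study reasoning tasks, isolates this effect: the target is known exactly on one region and not at all on the rest. For sparse Boolean targets, Abbe et al. showed that RF models fill in the missing region with an interpolator of minimal degree.

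The main theorem of Pushkin et al. (2024, Theorem 4.2) establishes such a bias for real inputs when the variance $\varepsilon$ of the random weights tends to zero. Their proof, the only one we know of, rests on six lemmas and a corollary. It shows that the features span a space of polynomials and passes to infinite width by a stability result for constrained minimizers. It then expands the Hermite coefficients of a feature in $\varepsilon$, with remainder estimates, and carries this expansion through the inverse of a non-diagonal covariance matrix that degenerates as $\varepsilon\to0$. The authors locate most of the difficulty in this last part.

In this paper, we replace the asymptotic analysis by an exact identity. The only matrix whose conditioning matters is a Vandermonde matrix that involves neither $\varepsilon$ nor the coefficients of the activation.

## 2. Paper Contributions and a Motivating Example

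We borrow the running example of Pushkin et al. The target $x_1x_2$ is observed where $(x_1-1)(x_2-1)=0$, and the interpolator of least degree is $h(x)=-1+x_1+x_2$.

Write the bias and weights of neuron $i$ as $\sqrt\varepsilon\,z_i$, with $z_i\in\mathbb R^3$. If the activation $\sigma$ has degree $p$, the model depends on its output weights $a$ only through the moments $N^{-1/2}\sum_i a_iz_i^\alpha$ of order $|\alpha|\le p$. With enough neurons, these moments can be prescribed freely. Set the three first-order moments to $(-1,1,1)$ and all others to zero. Only the linear term of $\sigma$ survives, and for every $\varepsilon$ the model equals
$$\sigma'(0)\sqrt\varepsilon\,(-1+x_1+x_2).$$
If $\sigma'(0)\neq0$, the data can therefore be fitted with $\|a\|=O(\varepsilon^{-1/2})$. All nonlinear terms of the model have size $O(\varepsilon\|a\|)$, so for the minimum-norm solution they tend to zero.

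The general proof is the same calculation. It gives the following.

1. **(Short proof)** The theorem of Pushkin et al. follows from the multinomial formula, the least-norm formula for a linear system, and the law of large numbers.
2. **(Finite width)** The distance to the polynomials of minimal degree is $O(\sqrt\varepsilon)$, uniformly over all widths $N\ge\binom{d+p+1}{p}$.
3. **(Weaker assumption)** Only the coefficient of $\sigma$ at the minimal degree has to be non-zero.

## 3. Background

### 3.1 Notation

Let $\mathbb N=\{0,1,\dots\}$. For a multi-index $\alpha$ we write $|\alpha|=\sum_j\alpha_j$, $\alpha!=\prod_j\alpha_j!$ and $z^\alpha=\prod_jz_j^{\alpha_j}$. Vectors carry the Euclidean norm and matrices the operator norm.

The space of real polynomials on $\mathbb R^d$ of degree at most $k$ is $\Pi_k$. The norm of a polynomial is the Euclidean norm of its monomial coefficients, and $\operatorname{dist}$ refers to this norm. Any other norm on $\Pi_p$ changes our bounds by a constant factor.

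### 3.2 Random Feature Model and the Small Features Regime

The RF model of width $N$ is
$$f_{\rm RF}(a;x)=\frac1{\sqrt N}\sum_{i=1}^Na_i\,\sigma(\langle w_i,x\rangle+b_i),\qquad x\in\mathbb R^d,$$
where only $a\in\mathbb R^N$ is trained. In the small features regime, $d$ is fixed, the $w_i\sim\mathcal N(0,\varepsilon I_d)$ and $b_i\sim\mathcal N(0,\varepsilon)$ are independent, and $\varepsilon\to0$. We realize all these models on one probability space by setting
$$(b_i,w_i)=\sqrt\varepsilon\,z_i,\qquad z_1,z_2,\dots\ \text{i.i.d. }\mathcal N(0,I_{d+1}).$$

## 4. Min-Degree Interpolation at Finite and Infinite Width

Let the unseen domain $\mathcal U$ be any proper subset of $\mathbb R^d$, and let the target $f$ be a polynomial. An *interpolator* is a function that agrees with $f$ on $\mathcal U^c$. Let $p_*\in\mathbb N$ be the least integer such that $\Pi_{p_*}$ contains an interpolator, and fix one such interpolator $h$.

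**Assumption 4.1.** The activation $\sigma$ is a polynomial of degree $p$, and $\sigma^{(p_*)}(0)\ne0$.

**Theorem 4.2.** *Let Assumption 4.1 hold, and put $D=\binom{d+p+1}{p}$. Almost surely, the following statements hold for all $\varepsilon>0$.*

*(i) For every $N\ge D$, there is a parameter $a$ such that $f_{\rm RF}(a)$ is an interpolator.*

*(ii) The parameter $a^*$ of least norm with this property satisfies*
$$\operatorname{dist}\big(f_{\rm RF}(a^*),\Pi_{p_*}\big)\le\kappa_N\,\|h\|\sum_{k=p_*+1}^{p}\left|\frac{\sigma^{(k)}(0)}{\sigma^{(p_*)}(0)}\right|\varepsilon^{(k-p_*)/2}.\tag{1}$$
*Here $\kappa_N<\infty$ depends only on $p,z_1,\dots,z_N$, and converges to a finite constant $\kappa(d,p)$ as $N\to\infty$.*

*(iii) As $N\to\infty$, $f_{\rm RF}(a^*)$ converges to a deterministic polynomial $g_\varepsilon$. Moreover,*
$$\lim_{\varepsilon\to0}\lim_{N\to\infty}\operatorname{dist}\big(f_{\rm RF}(a^*),\Pi_{p_*}\big)=0.$$

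**Remark 4.3.** Pushkin et al. assume that $\sigma^{(k)}(0)\ne0$ for all $k\le p$, and their proof takes $f\in\Pi_p$. (Some such restriction on $f$ is necessary, since the model cannot interpolate if $p_*>p$.) These hypotheses imply Assumption 4.1. Their conclusions are interpolation for large $N$ and the double limit, with high probability. Thus (i) and (iii) contain their theorem in full.

**Remark 4.4.** The sequence $(\kappa_N)_{N\ge D}$ is almost surely bounded. By (1), the distance therefore also tends to zero when $\varepsilon\to0$ at a fixed width, or at any width $N(\varepsilon)\ge D$.

**Remark 4.5.** The Gaussian law enters only through Lemma A.1. The proof is unchanged for any law of $z_i$ with a density on $\mathbb R^{d+1}$ and finite moments of order $2p$. The constant $\kappa$ then also depends on that law.

The proof is in Appendix A and has one step for each part of the theorem. We first write $h$ exactly as an RF model whose parameter has norm $O(\varepsilon^{-p_*/2})$. We then use that every term of degree above $p_*$ carries a factor $\varepsilon^{(p_*+1)/2}$. Finally, the least-norm formula shows that the limit in $N$ exists.

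The next example shows that the non-vanishing assumption cannot be dropped, and that the rate $\sqrt\varepsilon$ is sharp at fixed width.

**Example 4.6.** Take $d=1$, $f=1$, $\mathcal U^c=\{1\}$ and $\sigma(y)=s+y$, so that $p_*=0$. There is a single constraint, so $a^*$ is proportional to $(s+w_i+b_i)_{i\le N}$. The coefficient of $x$ in $f_{\rm RF}(a^*)$ is therefore
$$\frac{\sum_iw_i(s+w_i+b_i)}{\sum_i(s+w_i+b_i)^2}.$$
For $s\ne0$ and fixed $N$, this is asymptotic to $(Ns)^{-1}\sum_iw_i$ as $\varepsilon\to0$, which is almost surely a non-zero multiple of $\sqrt\varepsilon$. For $s=0$, it converges to $1/2$ as $N\to\infty$, whatever the value of $\varepsilon$.

## 5. Additional Related Literature

The closest work is that of Pushkin et al. (2024), to whom the theorem is due. The principle that high degrees require large output weights underlies both their proof and that of Abbe et al. (2023). The journal version of the latter states it as a bound on the coefficients in terms of $\|a\|$ (Corollary 12). Both papers also combine the least-norm formula with convergence of an empirical Gram matrix. We keep these ideas. Our contribution is the exact comparison parameter in Step 1 of the proof, which makes any estimate of the feature covariance unnecessary.

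Producing monomials from derivatives or differences of a neuron with respect to its weights is a classical device (Leshno et al., 1993; Mhaskar, 1996). Our comparison parameter can be read as a difference formula of this kind on the random nodes $z_i$, taken jointly in the weights and the bias. Yehudai and Shamir (2019) use a related construction, based on Legendre polynomials, to approximate polynomials by random features. Homogenization by a constant coordinate is also standard.

The small features regime resembles the flat limit of kernel interpolation, in which polynomial interpolants also appear (Driscoll and Fornberg, 2002; Schaback, 2005). In that literature, Karvonen and Särkkä (2020) also argue by comparison with an explicit suboptimal solution, for Gaussian kernels on unisolvent point sets. Our proof invokes none of the results cited in this section.

## 6. Conclusion

With a random bias, the Taylor term of order $k$ of the activation can express every polynomial of degree at most $k$, at a parameter cost of order $\varepsilon^{-k/2}$. This fact accounts for the min-degree bias of small features, already at finite width. We have not addressed non-polynomial activations, or the separate results of Pushkin et al. on the sparse regime and roots of unity.

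## Appendix A. Proof of Theorem 4.2

**Reminder on least-norm solutions.** If a matrix $M$ has independent rows, the solution of $Ma=y$ of least norm is $M^\dagger y$, where $M^\dagger=M^\top(MM^\top)^{-1}$. Moreover, $\|M\|^2=\|MM^\top\|$ and $\|M^\dagger\|^2=\|(MM^\top)^{-1}\|$.

**The Vandermonde matrix.** Index the coordinates of $\mathbb R^D$ by the $D$ multi-indices $\alpha=(\alpha_0,\dots,\alpha_d)\in\mathbb N^{d+1}$ with $|\alpha|\le p$. Define
$$v(z)=\Big(\frac{z^\alpha}{\alpha!}\Big)_{|\alpha|\le p},\qquad V=\frac1{\sqrt N}\big[\,v(z_1)\ \cdots\ v(z_N)\,\big],\qquad G_N=VV^\top .$$
None of these depends on $\varepsilon$.

**Lemma A.1.** *Almost surely, $V$ has independent rows for all $N\ge D$, and $G_N$ converges to the positive definite matrix $G=\mathbb E[v(z_1)v(z_1)^\top]$.*

*Proof.* For $c\ne0$, the function $z\mapsto\langle c,v(z)\rangle$ is a non-zero polynomial, so its zero set has Lebesgue measure zero. Hence $c^\top Gc>0$, and $v(z_i)$ almost surely avoids any given proper subspace of $\mathbb R^D$. Conditioning on the preceding vectors, each of $v(z_1),\dots,v(z_D)$ almost surely lies outside their span, so $V$ has rank $D$ for $N\ge D$. The convergence $G_N\to G$ is the strong law of large numbers. ∎

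*Proof of Theorem 4.2.* We work on the event of Lemma A.1, with $N\ge D$. Put $t=\sqrt\varepsilon$, $s_k=\sigma^{(k)}(0)$ and $\tilde x=(1,x)$. By the multinomial formula,
$$\sigma(\langle w_i,x\rangle+b_i)=\sum_{k=0}^p\frac{s_kt^k}{k!}\langle z_i,\tilde x\rangle^k=\sum_{k=0}^ps_kt^k\sum_{|\alpha|=k}\frac{z_i^\alpha}{\alpha!}\,\tilde x^\alpha .$$
Multiplying by $a_i/\sqrt N$ and summing over $i$ gives
$$f_{\rm RF}(a)=\sum_{k=0}^ps_kt^k\,P_k(Va),\qquad\text{where }P_k(u)=\sum_{|\alpha|=k}u_\alpha\,\tilde x^\alpha .\tag{2}$$
Since $\tilde x^\alpha=x_1^{\alpha_1}\cdots x_d^{\alpha_d}$, the $\tilde x^\alpha$ with $|\alpha|=k$ list each monomial of degree *at most* $k$ exactly once. In particular, $P_k(u)\in\Pi_k$ and $\|P_k(u)\|\le\|u\|$.

**Step 1: an exact interpolator.** Write $h=\sum_{|\alpha|=p_*}m_\alpha\tilde x^\alpha$, and set $m_\alpha=0$ for $|\alpha|\ne p_*$. Then $\|m\|=\|h\|$, $P_{p_*}(m)=h$, and $P_k(m)=0$ for $k\ne p_*$. Let
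$$a^\circ=\frac{V^\dagger m}{s_{p_*}t^{p_*}} .$$
Since $VV^\dagger m=m$, identity (2) gives $f_{\rm RF}(a^\circ)=h$. This proves (i).

**Step 2: comparison.** Put $\kappa_N=\|V\|\,\|V^\dagger\|$. By minimality of $a^*$,
$$\|Va^*\|\le\|V\|\,\|a^\circ\|\le\frac{\kappa_N\|h\|}{|s_{p_*}|\,t^{p_*}} .$$
The terms of (2) with $k\le p_*$ lie in $\Pi_{p_*}$. Hence
$$\operatorname{dist}\big(f_{\rm RF}(a^*),\Pi_{p_*}\big)\le\sum_{k>p_*}|s_k|\,t^k\,\|Va^*\|\le\kappa_N\|h\|\sum_{k>p_*}\Big|\frac{s_k}{s_{p_*}}\Big|\,t^{k-p_*},$$
which is (1). By Lemma A.1, $\kappa_N^2=\|G_N\|\,\|G_N^{-1}\|$ converges to $\kappa^2:=\|G\|\,\|G^{-1}\|$. This proves (ii).

**Step 3: the limit in $N$.** Fix $\varepsilon$. The vectors $u\in\mathbb R^D$ for which $\sum_ks_kt^kP_k(u)$ is an interpolator form a non-empty affine subspace, which depends neither on $N$ nor on the $z_i$. Write it as $\{u:Bu=y\}$, where $B$ has independent rows. By (2), $a^*$ is the least-norm solution of $BVa=y$. The matrix $BV$ has independent rows and $BGB^\top$ is positive definite, so
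$$Va^*=G_NB^\top(BG_NB^\top)^{-1}y\ \xrightarrow[N\to\infty]{}\ GB^\top(BGB^\top)^{-1}y .$$
By (2) again, $f_{\rm RF}(a^*)$ converges to a deterministic polynomial $g_\varepsilon$. The inner limit in (iii) therefore exists, and it is at most the right-hand side of (1) with $\kappa$ in place of $\kappa_N$. That bound tends to $0$ as $\varepsilon\to0$, which proves (iii). ∎
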